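# CONSISTENCY IN NONPARAMETRIC REGRESSION: WHEN ARE NORMAL ERRORS LEAST FAVORABLE?

Claude

*Autonomous unpublished manuscript*

Consider regression with a function bounded by one and i.i.d. errors of known distribution $K$. We show that any estimator for normal errors with standard deviation $\tau$, of any Hilbert space valued parameter, can be converted into an estimator for errors from $K$ whose mean squared error is at most $1+o(1)$ times as large at every regression function. It suffices to take $\tau$ of order $\log n/\log\log n$, or of order $\log n/(\log\log n)^{3/2}$ if $K$ has finite variance. Both orders are optimal in the worst case over $K$. We give a necessary and sufficient condition on $K$ for a constant $\tau$ to suffice. The same condition decides whether uniformly consistent estimability under normal errors of every variance always carries over to $K$. It holds for sub-Gaussian and Laplace errors and fails for logistic and Student errors. Without a fixed bound on the regression function, no nondegenerate distribution other than the normal has this property.

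*Subject classifications.* Primary 62G08; secondary 62B15, 62G20.

*Key words and phrases.* Comparison of experiments, consistency, Hermite polynomials, least favorable errors, regression, unbiased estimation.

## 1. Introduction

Our subject is the regression model

$$Y_i=g(x_i)+\varepsilon_i,\qquad i=1,\dots,n,$$

with distinct fixed design points and independent errors with common distribution $K$. Except in Remark 2.1, $K$ is known. We put $\theta=(g(x_1),\dots,g(x_n))$, so that $Y=\theta+\varepsilon$. We write $\varphi$ for the characteristic function of $K$, $N_\tau$ for the distribution $\mathcal N(0,\tau^2)$, and $Z$ for a standard normal variable or vector.

For atomless errors with mean zero and finite variance, van de Geer and Wegkamp (1996) proved that least squares is strongly consistent in the empirical norm at every noise level exactly when the local entropy of the model is $o(n)$. Their condition does not involve $K$. Thus, if least squares is consistent under normal errors of every variance, it is consistent under all these other errors. They use this invariance in the proof of their Corollary 3.1.

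Does this invariance belong to least squares, or to regression itself? Much of the theory of functional estimation, testing and adaptation has been developed for normal errors, and for most of it no entropy criterion is available. We therefore look for a principle that covers all models and parameters at once.

DEFINITION 1.1. A *problem* is a sequence of classes $\mathcal G_n$ of regression functions, together with maps $T_n$ from $\mathcal G_n$ into separable Hilbert spaces. It is *bounded* if $|g|\le1$ for all $g\in\mathcal G_n$ and all $n$. It is *solvable* under $K$ if there are estimators $f_n$ with

$$\sup_{g\in\mathcal G_n}\mathbb P\{\|f_n(Y)-T_n(g)\|>\delta\}\to0\qquad\text{for all }\delta>0.$$

We use the same term when the error distribution depends on $n$.

The choice $T_n(g)=\theta/\sqrt n$ gives consistency in the empirical norm. Tests and model selection correspond to maps $T_n$ with orthonormal values. Rates of convergence are included, since $T_n$ may be rescaled.

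DEFINITION 1.2. Let $\varepsilon$ and $\varepsilon'$ have $n$ independent coordinates with distributions $K$ and $K'$, respectively. We say that $K$ *dominates* $K'$ *with factor* $c$ at sample size $n$ if, for every separable Hilbert space $H$ and every estimator $f:\mathbb R^n\to H$, there is an estimator $f^*$ such that

$$\mathbb E\|f^*(\theta+\varepsilon)-\xi\|^2\le c\,\mathbb E\|f(\theta+\varepsilon')-\xi\|^2\qquad\text{for all }\theta\in[-1,1]^n,\ \xi\in H.$$

One $f^*$ serves all $\theta$ and all targets $\xi$. Domination therefore transfers whole risk functions, and with them minimax bounds, adaptive rates and oracle inequalities.

Non-normal errors have mostly been treated one problem at a time. For estimation of $g$ itself, see Han and Wellner (2019) and Li and Neykov (2026). The main general tool is asymptotic equivalence [Grama and Nussbaum (2002)]. It gives sharp constants for all bounded losses, but needs a regular error density and regression functions of smoothness above $1/2$. Lou, Bresler and Pananjady (2024) give randomizations that turn Laplace, Erlang and uniform errors approximately into other errors. Our comparison is one-sided and increases the noise level. In exchange it needs no smoothness, applies to every $K$, and can hold where no exact randomization exists (Remark 3.1).

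The closest idea is the "less noisy" order of Körner and Marton (1977). This order is characterized by $\chi^2$-divergences [Makur and Polyanskiy (2018)] and is preserved by products [see Polyanskiy and Wu (2017)]. Lemma 2.1 is a constructive, approximate counterpart of these facts. Kunisky (2021) compares certain exponential families through their orthogonal polynomials. The use of Hermite polynomials and of pairs of product priors follows the literature on nonsmooth functionals [Lepski, Nemirovski and Spokoiny (1999), Cai and Low (2011)].

In Section 2 we show that every $K$ dominates $N_\tau$ when $\tau$ grows slowly with $n$, and we find the exact worst-case order of growth. Section 3 characterizes the distributions for which $\tau$ need not grow. Section 4 shows that the bound on $g$ cannot be removed for any nondegenerate non-normal $K$.

## 2. The case of an arbitrary error distribution

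For $n\ge3$ put

$$a_n=\frac{\log n}{\log\log n},\qquad b_n=\frac{\log n}{(\log\log n)^{3/2}}.$$

THEOREM 2.1. (i) *For every distribution $K$ there is a constant $c$ such that, for all $n\ge3$ and $\tau\ge ca_n$, $K$ dominates $N_\tau$ with factor $e^{1/n}$ at sample size $n$. If $K$ has finite variance, $a_n$ may be replaced by $b_n$.*

(ii) *If $\tau_n=o(a_n)$, there are a distribution $K$ and a bounded problem that is solvable under $N_{\tau_n}$ but not under $K$. If $\tau_n=o(b_n)$, then $K$ can be chosen with finite variance.*

We prepare the proof with three lemmas. The first reduces domination to a question about a single observation. Let $(P_a)_{|a|\le1}$ be probability measures on a measurable space. Usually $P_a$ is the distribution of $a+\varepsilon_1$. Consider real statistics $u_0=1,u_1,u_2,\dots$ such that

$$(\mathbb E_au_k^2)^{1/2}\le C^k\sqrt{k!},\qquad |\mathbb E_au_k-a^k|\le\eta\,C^k\sqrt{k!}\qquad(|a|\le1,\ k\ge1).\tag{2.1}$$

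LEMMA 2.1. *Assume (2.1), and let $\tau\ge\sqrt2\,(C+1)$. Let $W=(W_1,\dots,W_n)$ have independent coordinates with distributions $P_{\theta_i}$. For every estimator $f:\mathbb R^n\to H$ there is an estimator $f^*$, depending only on $f$, $\tau$ and the $u_k$, such that*

$$\mathbb E\|f^*(W)-\xi\|^2\le(1+\eta)^n\,\mathbb E\|f(\theta+\tau Z)-\xi\|^2\qquad\text{for all }\theta\in[-1,1]^n,\ \xi\in H.$$

PROOF. We may assume that $\mathbb E\|f(\theta+\tau Z)\|^2<\infty$ for some $\theta\in[-1,1]^n$. Then $F(z)=\mathbb Ef(z+\tau Z)$ extends to an entire function. In multi-index notation, let $c_\alpha(z)=\partial^\alpha F(z)/\alpha!$. Define

$$f^*(W)=\sum_\alpha c_\alpha(0)\prod_{i=1}^nu_{\alpha_i}(W_i)$$

where this series converges absolutely, and $f^*=0$ elsewhere.

Fix any $\theta\in[-1,1]^n$ at which $f(\theta+\tau Z)$ has a finite second moment. At other points there is nothing to prove. The Hermite polynomials $\mathrm{He}_k$ are orthogonal, with $\mathbb E\,\mathrm{He}_k(Z)^2=k!$ and $\mathbb E\,\mathrm{He}_k(x+Z)=x^k$. Hence $f(\theta+\tau Z)=\sum_\alpha c_\alpha(\theta)\tau^{|\alpha|}\mathrm{He}_\alpha(Z)$, and

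$$\mathbb E\|f(\theta+\tau Z)-\xi\|^2=\|c_0(\theta)-\xi\|^2+\sum_{\alpha\ne0}\tau^{2|\alpha|}\alpha!\,\|c_\alpha(\theta)\|^2.\tag{2.2}$$

For $|a|\le1$ put $w_{k,a}=\sum_{j=0}^k\binom kj(-a)^{k-j}u_j$. By (2.1), the $L^2(P_a)$ norms of the terms of this sum add up to at most $(C+1)^k\sqrt{k!}$. Also $|\mathbb E_aw_{k,a}|\le\eta(C+1)^k\sqrt{k!}$ for $k\ge1$. By (2.2) and the Cauchy–Schwarz inequality,

$$\sum_\alpha\|c_\alpha(\theta)\|(C+1)^{|\alpha|}\sqrt{\alpha!}<\infty.$$

So the series on the right of the next display, with each $w$ written out in terms of the $u_j$, converges absolutely in $L^2$ and almost surely. Collecting terms amounts to re-expanding $F$ about $0$. Thus

$$f^*(W)=\sum_\alpha c_\alpha(\theta)\prod_{i=1}^nw_{\alpha_i,\theta_i}(W_i)\quad\text{a.s.}\tag{2.3}$$

Define $U_a:\ell^2\to L^2(P_a)$ by

$$U_a\beta=\sum_{k\ge0}\frac{\beta_kw_{k,a}}{\tau^k\sqrt{k!}}=\beta_0+R.$$

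With $s^2=\sum_{k\ge1}\beta_k^2$, we have $\|R\|_2\le\sum_{k\ge1}|\beta_k|2^{-k/2}\le s$, and likewise $|\mathbb E_aR|\le\eta s$. Therefore

$$\|U_a\beta\|_2^2\le\beta_0^2+2\eta|\beta_0|s+s^2\le(1+\eta)\|\beta\|^2.$$

Operator norms multiply under Hilbert tensor products, so $U_{\theta_1}\otimes\dots\otimes U_{\theta_n}\otimes I_H$ has squared norm at most $(1+\eta)^n$. By (2.3), this operator maps the normalized Hermite coefficients of $f(\theta+\tau Z)-\xi$ to $f^*(W)-\xi$. The claim follows from (2.2). □

LEMMA 2.2. *Suppose that $K$ dominates $K_n'$ at sample size $n$, with factors bounded in $n$. Then every bounded problem solvable under $K_n'$ is solvable under $K$.*

PROOF. There is a continuous map $\Phi$ from the target space of $T_n$ into another separable Hilbert space such that $\|\Phi(\xi)-\Phi(\xi')\|^2=1-\exp(-\|\xi-\xi'\|^2)$ [Schoenberg (1938)]. Estimators $f_n$ solve the problem exactly when $\sup_g\mathbb E\|\Phi(f_n)-\Phi(T_n(g))\|^2\to0$.

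Let $f_n$ solve it under $K_n'$, and put $S_n=(\Phi\circ f_n)^*$. From a fixed dense sequence, take the first point $\hat\xi_n$ that minimizes $\|\Phi(\cdot)-S_n\|$ up to $1/n$. Then

$$\|\Phi(\hat\xi_n)-\Phi(T_n(g))\|\le2\|S_n-\Phi(T_n(g))\|+1/n,$$

so $\hat\xi_n$ solves the problem under $K$. □

The third lemma is the usual lower bound from two priors. We write $h^2(\mu,\nu)=\int(\sqrt{d\mu}-\sqrt{d\nu})^2$, and recall that $h^2$ is bounded by the $\chi^2$-divergence.

LEMMA 2.3. *Let $P_j,Q_j$ be compactly supported distributions, let $\psi_j:\mathbb R\to\mathbb C$ be continuous, and let $\Delta_j=|\int\psi_j\,d(P_j-Q_j)|>0$. Suppose that $n_1<n_2<\cdots$ and*

$$n_jh^2(P_j*K,Q_j*K)\to0,\qquad\frac{\int|\psi_j|^2\,d(P_j+Q_j)}{n_j\Delta_j^2}\to0.\tag{2.4}$$

*Let $\Theta_j\subset\mathbb R^{n_j}$ have probability tending to one under both $P_j^{n_j}$ and $Q_j^{n_j}$. For $n=n_j$, consider the problem of estimating*

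$$T_n=\frac1{n\Delta_j}\sum_{i=1}^n\psi_j(\theta_i),\qquad\theta\in\Theta_j,\tag{2.5}$$

*and take $\mathcal G_n=\{0\}$ for all other $n$. This problem is not solvable under $K$.*

PROOF. Draw $\theta$ from either product prior. By the first condition in (2.4), the total variation distance between the two resulting distributions of $Y$ tends to zero. By the second, $T_n$ concentrates at its prior mean. The two prior means are at distance one, so a consistent estimator would distinguish the two distributions. □

Suppose that $\psi_j(a)=a^k$ and $\Theta_j=[-1,1]^{n_j}$. Under $N_\tau$, the statistic

$$\tau^k\mathrm{He}_k(Y_i/\tau)=\sum_{l=0}^k\binom kl\theta_i^{k-l}\tau^l\mathrm{He}_l(Z_i)$$

is unbiased for $\theta_i^k$, and its $L^2$ norm is at most $(1+\tau)^k\sqrt{k!}$. So the parameter (2.5) then has an estimator with mean squared error at most

$$\frac{(1+\tau)^{2k}k!}{n_j\Delta_j^2}.\tag{2.6}$$

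If (2.6) tends to zero, the second condition in (2.4) holds automatically for priors on $[-1,1]$.

PROOF OF THEOREM 2.1.

*First part (upper bounds).* All that we know about $\varphi$ is that it is close to one near the origin. We therefore approximate powers by trigonometric polynomials of low frequency.

Choose $t_0\in(0,1]$ with $|\varphi|\ge1/2$ on $[-t_0,t_0]$. For an observation $Y=a+\varepsilon_1$ and $|t|\le t_0$, the statistic $V_t=e^{itY}/\varphi(t)$ has mean $e^{ita}$, and $|V_t|\le2$. Let $L$ be the least integer with $L^L\ge n^2$, so that $L\sim2a_n$. Put $\omega=t_0/L$.

We have $(\arcsin w)^k=\sum_{m\ge1}\gamma_{km}w^m$, with $\gamma_{km}\ge0$ and $\sum_m\gamma_{km}=(\pi/2)^k$. For $|a|\le1$ this gives

$$a^k=\omega^{-k}\sum_{m\ge1}\gamma_{km}\sin^m(\omega a).$$

Also $\sin^mx=\sum_{|j|\le m}s_{mj}e^{ijx}$, where $\sum_j|s_{mj}|=1$ and $\sum_js_{mj}=0$. Define, for $1\le m\le L$ and $k\ge1$,

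$$S_m=\operatorname{Re}\sum_{|j|\le m}s_{mj}V_{j\omega},\qquad u_k=\omega^{-k}\sum_{m=1}^L\gamma_{km}S_m.$$

Then $\mathbb E_aS_m=\sin^m(\omega a)$ and $|S_m|\le2$. Since $|\sin\omega a|\le1/L$, we obtain, with $B=\pi/\omega$,

$$|u_k|\le B^k,\qquad|\mathbb E_au_k-a^k|\le n^{-2}L^{-1}B^k.\tag{2.7}$$

Lemma 2.1 with $C=B$ and $\eta=n^{-2}$ proves the first assertion.

*Improvement for finite variance.* In this step $c_1,c_2,c_3$ depend only on $K$. We have $|V_t-1|\le2|t|(|Y|+\mathbb E|\varepsilon_1|)$, so

$$\|V_t-1\|_2\le c_1|t|\qquad(|t|\le t_0,\ |a|\le1).\tag{2.8}$$

As $\sum_js_{mj}=0$, it follows that $\|S_m\|_2\le c_1m/L\le c_1(m/L)^{1/4}$.

The sequence $\gamma_{k\cdot}$ is the $k$-fold convolution of $\gamma_{1\cdot}$, and $\gamma_{1m}=O(m^{-3/2})$. Subadditivity of $m^{1/4}$ therefore yields

$$\sum_m\gamma_{km}m^{1/4}\le k(\pi/2)^{k-1}\sum_m\gamma_{1m}m^{1/4}\le c_2^k.$$

Together with (2.7), this shows that both $\|u_k\|_2$ and $n^2|\mathbb E_au_k-a^k|$ are at most $(c_3L)^kL^{-1/4}$. The inequality $x^k/k!\le e^x$ at $x=\frac12\log L$ gives

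$$L^{-1/4}\le\sqrt{k!}\,(\tfrac12\log L)^{-k/2}.$$

So (2.1) holds with $\eta=n^{-2}$ and $C=c_3L(\frac12\log L)^{-1/2}=O(b_n)$. This proves (i).

*Second part (lower bounds).* We construct errors so smooth that a signed combination of shifts in $[-1,1]$ imitates a distant shift, and with tails so heavy that a rare distant shift is hard to notice.

*The error distribution.* Let $p_0$ be the density proportional to

$$\Bigl(\frac{\cosh1-\cos x}{1+x^2}\Bigr)^2.$$

It is entire, and $|p_0(z)|$ is bounded by a multiple of $e^{2|\operatorname{Im}z|}(1+|z|^2)^{-2}$. On the real line it is bounded below by a multiple of $(1+x^2)^{-2}$. Since $1+x^2\le2(1+|x-z|^2)(1+|z|^2)$, there is an absolute constant $A$ with $|p_0(x-z)|\le Ae^{3|z|}p_0(x)$ for $x\in\mathbb R$, $z\in\mathbb C$.

Let $K$ be the distribution of $\varepsilon_0+\sum_j\ell_jG_j$. Here all variables are independent, $\varepsilon_0$ has density $p_0$, and $\mathbb P\{G_j=r\}=(1-q_j)q_j^r$ for $r\ge0$. The integers $\ell_j\ge2$ and the numbers $q_j\le2^{-j}$ will be chosen below. By the Borel–Cantelli lemma the sum is a.s. finite. The distribution of $G_j+1$ is at most $q_j^{-1}$ times that of $G_j$. Hence the density $p$ of $K$ is entire and satisfies

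$$|p(x-z)|\le Ae^{3|z|}p(x),\qquad p(x-\ell_j)\le q_j^{-1}p(x).\tag{2.9}$$

*Extrapolation.* Fix $j$, and write $\ell=\ell_j$, $m=17\ell$. By Cauchy's estimate, the $r$th Taylor coefficient of $a\mapsto p(x-a)/p(x)$ is at most $A(3e/r)^r$ in modulus. Since $3e/17<1/2$, the remainder after degree $m$ is at most $A(|a|/2\ell)^m$ for $|a|\le\ell$.

By Chebyshev's extremal inequality, a polynomial of degree at most $m$ that is bounded by one on $[-1,1]$ is bounded by $(2\ell)^m$ at $\ell$. The Hahn–Banach theorem then provides a signed measure $\nu$ on $[-1,1]$ with total variation at most $(2\ell)^m$ and with $\int a^r\,d\nu=\ell^r$ for $0\le r\le m$. The remainder bound gives

$$|\nu*p(x)-p(x-\ell)|\le2Ap(x).$$

Thus $\mu=\nu-\delta_0$ has total mass zero, and by (2.9),

$$|\mu*p|\le D_jp,\qquad D_j=q_j^{-1}+2A+1.$$

*The priors.* Given a large $n_j$, take $\ell=\lfloor a_{n_j}/34\rfloor$, so that $(2\ell)^m\le\sqrt{n_j}$. Put $\kappa=1/(jD_j\sqrt{n_j})$. The measures $\kappa\mu_+$ and $\kappa\mu_-$ have equal mass, at most $1/2$. Complete them to distributions $P_j$ and $Q_j$ by adding mass at $0$. Then $Q_j*p\ge p/2$, whence

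$$n_jh^2(P_j*K,Q_j*K)\le2n_j\kappa^2D_j^2=2/j^2.$$

For $\psi_j(a)=a^k$ with $1\le k\le m$, we have $\Delta_j=\kappa\ell^k$. The square root of (2.6) is then at most

$$\rho_j=jD_j\bigl((1+\tau_{n_j})\sqrt k/\ell\bigr)^k.$$

If $\tau_n=o(a_n)$, take $k=1$ and $q_j=2^{-j}$.

If $\tau_n=o(b_n)$, take $k=\lceil\log\ell\rceil$ and $q_j=2^{-j}\ell^{-2}$. In this case $\sum_j\|\ell_jG_j\|_2<\infty$, so $K$ has finite variance. Moreover $D_j\le(2^j+2A+1)e^{2k}$, and $\ell/\sqrt k$ is of order $b_{n_j}$.

In both cases $\rho_j\to0$ as $n_j\to\infty$ with $j$ fixed. Choose the $n_j$ increasing and so large that $\rho_j\le1/j$. Then the problem (2.5), with $\Theta_j=[-1,1]^{n_j}$, is solvable under $N_{\tau_n}$. By Lemma 2.3 it is not solvable under $K$. □

REMARK 2.1. Some information on $K$ is indispensable. Independent random signs $\theta_i$ with normal errors produce the same data as $\theta=0$ with errors from a normal mixture.

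A calibration sample is enough, however. Suppose we know only that $\mathbb E\varepsilon_1^2\le\sigma^2$, but we observe $n$ further independent errors. Then the conclusion of Theorem 2.1(i) holds for $\tau\ge c(\sigma)b_n$ with factor $2e^{1/n}$, and with one estimator $f^*$ for all such $K$.

To prove this we randomly truncate the series $1/\varphi=\sum_r(1-\varphi)^r$, a familiar debiasing device [McLeish (2011)]. Attach to each observation $Y$ an independent integer $J$ with $\mathbb P\{J\ge r\}=3^{-r}$, and $J$ fresh errors $\varepsilon'_l$. Put

$$V_t=e^{itY}\sum_{r=0}^J3^r\prod_{l=1}^r(1-e^{it\varepsilon_l'}),\qquad|t|\le t_0=\min\{1,(\sqrt{12}\,\sigma)^{-1}\}.$$

The $r$th term, taken as zero if $J<r$, has mean $e^{ita}\varphi(t)(1-\varphi(t))^r$. Its $L^2$ norm is at most $(\sqrt3\,\sigma|t|)^r\le2^{-r}$. So $V_t$ has mean $e^{ita}$ and satisfies (2.8), which is all that the finite variance argument used. Finally $\mathbb EJ=1/2$, so the event $\{\sum_iJ_i\le n\}$ has probability at least $1/2$. Drawing the $J_i$ conditionally on this event at most doubles the risk.

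REMARK 2.2. For known $K$, all bounded losses can be treated at a noise level of order $a_n\sqrt{\log n}$. Take $u_k$ and $B$ from (2.7), and let $s=1+2\sqrt{\log n}$ and $\tau=4Bs$. Put

$$r(y,z)=1\{|z|\le s\}\sum_{k\ge1}\frac{u_k(y)\mathrm{He}_k(z)}{k!\,\tau^k}.$$

For $x\ge0$ we have $\sum_{k\ge0}|\mathrm{He}_k(z)|x^k/k!\le\exp(|z|x+x^2/2)$, and hence $|r|\le1/2$. So $z\mapsto1+r(y,z)-\mathbb Er(y,Z)$ is a probability density with respect to $N_1$. Draw $Z_i'$ from it with $y=Y_i$.

By (2.7), $\mathbb E_ar(Y,z)$ differs from $\exp(az/\tau-a^2/2\tau^2)-1$ by at most $n^{-2}$ when $|z|\le s$. The region $|z|>s$ contributes at most $2\mathbb P\{|Z|>s-1\}\le2n^{-2}$ to the $L^1(N_1)$ distance between these functions. Therefore the distribution of $\tau Z'$ is within $3/n$ of that of $\theta+\tau Z$ in total variation, uniformly in $\theta\in[-1,1]^n$.

## 3. Main result

We now return to the question raised by the theorem of van de Geer and Wegkamp. It turns out that consistency transfers from normal errors to $K$ only when entire risk functions do, and that this can be decided from a single observation.

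THEOREM 3.1. *For any distribution $K$, the following statements are equivalent.*

(a) *Every bounded problem that is solvable under $N_\tau$ for all $\tau>0$ is solvable under $K$.*

(b) *There is a $\tau$ such that $K$ dominates $N_\tau$ with every factor $c>1$, at every sample size.*

(c) *There is a $C$ such that, for all distributions $P,Q$ on $[-1,1]$ and all $k\ge1$,*

$$\Bigl|\int a^k\,d(P-Q)(a)\Bigr|\le C^k\sqrt{k!}\;h(P*K,Q*K).\tag{3.1}$$

(d) *There is a $C$ such that, for every $\eta>0$, there are functions $u_k$ of one observation $a+\varepsilon_1$ that satisfy (2.1).*

PROOF. Lemma 2.1 shows that (d) implies (b), and Lemma 2.2 that (b) implies (a). To close the circle, we turn a violation of (3.1) into an unsolvable problem, and we obtain the $u_k$ from (3.1) by duality. For related duality arguments see van der Vaart (1991) and Polyanskiy and Wu (2019).

*First part (necessity): (a) implies (c).* Suppose (c) fails. For each $j\ge4$ there are then $k=k_j$, $P_j$ and $Q_j$ with

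$$\Delta_j=\Bigl|\int a^k\,d(P_j-Q_j)\Bigr|>j^k\sqrt{k!}\;h(P_j*K,Q_j*K).$$

Take $n_j=\lceil j^kk!/\Delta_j^2\rceil$. Since $\Delta_j\le2$, we have $j/4\le n_j\le2j^kk!/\Delta_j^2$. We may pass to a subsequence along which $n_j$ increases.

Now $n_jh^2(P_j*K,Q_j*K)\le2/j$. The bound (2.6) is at most $((1+\tau)^2/j)^k$, which tends to zero for every $\tau$. So the problem (2.5), with $\psi_j(a)=a^{k_j}$ and $\Theta_j=[-1,1]^{n_j}$, is solvable under every $N_\tau$. By Lemma 2.3 it is not solvable under $K$.

*Second part (sufficiency): (c) implies (d).* Fix $k$ and $\eta$, and write $B=C^k\sqrt{k!}$.

*A single prior.* Let $X$ have a distribution $Q$ on $[-1,1]$, and let $Y=X+\varepsilon_1$ with $\varepsilon_1$ independent of $X$. For bounded $s$ with $\mathbb Es(X)=0$, apply (3.1) to $dP=(1+\kappa s)\,dQ$ with $\kappa$ small. The density of $P*K$ with respect to $Q*K$ is $1+\kappa\,\mathbb E(s(X)\mid Y)$. Since $h^2\le\chi^2$,

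$$|\mathbb EX^ks(X)|\le B\,\|\mathbb E(s(X)\mid Y)\|_2.\tag{3.2}$$

By centering, the same inequality holds for all bounded $s$, with $B+1$ in place of $B$. The Riesz representation theorem gives a function $v$ with $\|v(Y)\|_2\le B+1$ and $\mathbb Ev(Y)s(X)=\mathbb EX^ks(X)$ for all such $s$. In other words, $\mathbb E(v(Y)\mid X)=X^k$.

*Minimax step.* For bounded continuous $u$, put

$$R_u(a)=\mathbb E_au^2+\eta^{-2}(\mathbb E_au-a^k)^2.$$

Approximating $v$ in $L^2(Q*K)$ shows that $\inf_u\int R_u\,dQ\le(B+1)^2$ for every $Q$. This integral is convex in $u$. It is affine and continuous in $Q$ on the weakly compact set of distributions on $[-1,1]$. By the minimax theorem [Fan (1953)], some $u=u_k$ satisfies $\max_aR_u(a)\le(B+2)^2$. Hence (2.1) holds with the constant $C+2$. □

The next theorem decides the condition for many standard distributions.

THEOREM 3.2. (i) *Suppose that $\mathbb E\exp(\lambda\varepsilon_1)\le\exp(v\lambda^2/2)$ for all real $\lambda$. Then $K$ dominates $N_\tau$ with factor $1$ at every sample size, for $\tau=c_0\sqrt{1+v}$. Here $c_0$ is an absolute constant.*

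(ii) *Suppose that $|\varphi(t)|\ge\exp(-b(1+|t|^\alpha))$ for all $t$, where $b>0$ and $0<\alpha<1$. Then, for some $\tau$, $K$ dominates $N_\tau$ with factor $1$ at every sample size.*

(iii) *Suppose that $K$ has a density $p$ that is analytic in a strip $|\operatorname{Im}z|<r$, and that $|p(x-z)|\le Ap(x)$ for all real $x$ and all complex $|z|<r$. Then the statements of Theorem 3.1 are false for $K$.*

PROOF. For (i) and (ii) we verify (2.1) with $\eta=0$. Both constructions are classical ways of solving a convolution equation. What matters here is the growth in $k$.

*Sub-Gaussian errors.* The function $M(\lambda)=\mathbb E\exp(\lambda\varepsilon_1)$ is entire, with $|M(\lambda)|\le\exp(v|\lambda|^2/2)$. It may have complex zeros, so we let the contour below depend on $k$.

We use the following form of the minimum modulus theorem [Levin (1964), Chapter I, Theorem 11]. There is an absolute constant $c$ such that, if $M$ is entire with $M(0)=1$ and $R>0$, then for some $r\in[R/2,R]$,

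$$\min_{|\lambda|=r}\log|M(\lambda)|\ge-c\max_{|\lambda|=2eR}\log|M(\lambda)|.$$

Take $R=\sqrt{k/(1+v)}$. Then $|M|\ge e^{-15ck}$ on this circle. Define

$$u_k(y)=\operatorname{Re}\frac{k!}{2\pi i}\oint_{|\lambda|=r}\frac{e^{\lambda y}}{M(\lambda)}\,\frac{d\lambda}{\lambda^{k+1}}.$$

Fubini's theorem and Cauchy's formula give $\mathbb E_au_k=a^k$. For $|a|\le1$ and $|\lambda|=r$, we have $\|e^{\lambda(a+\varepsilon_1)}\|_2\le\exp(R+vR^2)\le e^{2k}$. Since $k!\le k^k$,

$$\|u_k\|_2\le k!\,(2/R)^ke^{(15c+2)k}\le\bigl(2e^{15c+2}\sqrt{1+v}\bigr)^k\sqrt{k!}.$$

*Slowly decreasing characteristic functions.* Fix $\beta\in(\alpha,1)$, and let $d_j=dj^{-1/\beta}$ with $d$ chosen so that $\sum_jd_j=1$. Let $\chi$ be the convolution of $1_{[-2,2]}$ with all the uniform distributions on $[-d_j,d_j]$. Then $\chi=1$ on $[-1,1]$, and

$$\hat\chi(\zeta)=\int e^{-i\zeta a}\chi(a)\,da=4\,\frac{\sin2\zeta}{2\zeta}\prod_j\frac{\sin d_j\zeta}{d_j\zeta}.$$

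Use $|\sin w/w|\le e^{|\operatorname{Im}w|}\min(1,1/|w|)$ and count the indices with $d_j|\zeta|\ge e$. With $d'=(d/e)^\beta\le1$, this gives

$$|\hat\chi(\zeta)|\le4e\exp(3|\operatorname{Im}\zeta|-d'|\zeta|^\beta).$$

Cauchy's estimate on a circle of radius $\sqrt k$ yields, for real $t$,

$$|\hat\chi^{(k)}(t)|\le4e\sqrt{k!}\,\exp(4\sqrt k-d'|t|^\beta).$$

Consequently

$$u_k(y)=\operatorname{Re}\frac1{2\pi}\int\frac{e^{ity}\,i^k\hat\chi^{(k)}(t)}{\varphi(t)}\,dt$$

is bounded by $C^k\sqrt{k!}$ for some $C$. By Fourier inversion, $\mathbb E_au_k=a^k\chi(a)=a^k$ for $|a|\le1$.

*Analytic densities.* Iterating the hypothesis in real steps of length at most $r/2$ gives $|p(x-z)|\le A^{2+2|\operatorname{Re}z|/r}p(x)$ throughout the strip. Suppose that (d) holds. Then $F_\eta(z)=\int u_k(x)p(x-z)\,dx$ is analytic in the strip, and

$$|F_\eta(z)|\le A^{2+2|\operatorname{Re}z|/r}C^k\sqrt{k!}.$$

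As $\eta\to0$, $F_\eta(z)\to z^k$ on $[-1,1]$, and hence on the whole strip by Vitali's theorem. At $z=k$ we obtain $k^k\le A^2(A^{2/r}C)^k\sqrt{k!}$, which is false for large $k$. □

EXAMPLE 3.1. Part (i) covers all centered bounded errors and all centered finite mixtures of normal distributions. Part (ii) covers Laplace, gamma and compound Poisson errors, and stable errors of index less than one. Part (iii) covers logistic and Student errors, including the Cauchy. Each of these statements holds at every scale.

In particular, the condition of Theorem 3.1 is not a tail condition. Laplace and logistic errors have the same exponential tails. Yet every bounded problem solvable under all normal errors is solvable under Laplace errors, and this is false for logistic errors. The entropy criterion for least squares cannot see this difference.

REMARK 3.1. Domination in Theorem 3.2 cannot in general be obtained by an exact randomization of the data. For standard Laplace errors and $n=1$, likelihood ratios between points of $[-1,1]$ are at most $e^2$. Every Markov kernel preserves this bound, whereas normal likelihood ratios are unbounded.

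For errors with a normal component the comparison is two-sided. For these errors, the invariance found for least squares extends to all bounded problems.

COROLLARY 3.1. *Let $K$ satisfy the hypothesis of Theorem 3.2(i), and suppose that it is the convolution of $N_s$, $s>0$, with another distribution. Let $K_\sigma$ be the distribution of $\sigma\varepsilon_1$. Then, for every bounded problem and every $n$, the minimax mean squared errors satisfy*

$$\mathcal R_n(N_{\sigma s})\le\mathcal R_n(K_\sigma)\le\mathcal R_n\bigl(N_{c_0\sqrt{1+\sigma^2v}}\bigr).$$

*The problem is solvable under $K_\sigma$ for all $\sigma>0$ if and only if it is solvable under $N_\tau$ for all $\tau>0$.*

PROOF. By adding independent noise and applying Jensen's inequality, we see that $N_{\sigma s}$ dominates $K_\sigma$ with factor $1$. Now use Theorem 3.2(i) and Lemma 2.2. □

## 4. The case without a fixed bound

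Van de Geer and Wegkamp were able to dispense with an envelope in their main theorem. For general parameters this is impossible, however slowly the bound on $g$ is allowed to grow.

THEOREM 4.1. *Let $K$ be nondegenerate, and let $\Lambda_n\to\infty$ be positive numbers. The following statements are equivalent.*

(a) *Every problem with $|g|\le\Lambda_n$ on $\mathcal G_n$ that is solvable under $N_\tau$ for all $\tau>0$ is solvable under $K$.*

(b) *$K$ is a normal distribution.*

PROOF. Only the implication from (a) to (b) needs proof. We show that the moment generating function of $K$ is entire and nowhere very small.

*An inequality for exponentials.* We claim that there is a $B$ such that, for all $\lambda\in\mathbb C$ and all compactly supported distributions $P,Q$,

$$\Bigl|\int e^{\lambda a}\,d(P-Q)\Bigr|\le Be^{B|\lambda|^2}S^{1/2}\,h(P*K,Q*K),\qquad S=\int e^{2\alpha a}\,d(P+Q),\tag{4.1}$$

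where $\alpha=\operatorname{Re}\lambda$. Suppose that (4.1) fails for each $B=j\ge2$, at some $\lambda,P_j,Q_j$. Let $\Delta_j$ be its left side, and let $[-r_j,r_j]$ contain both supports. Put

$$n_j=\lceil je^{j|\lambda|^2}S/\Delta_j^2\rceil,\qquad\Theta_j=\Bigl\{\theta\in[-r_j,r_j]^{n_j}:\frac1{n_j}\sum_ie^{2\alpha\theta_i}\le\sqrt j\,S\Bigr\}.$$

Since $\Delta_j^2\le2S$, the number rounded up is at least $j/2$. We may therefore assume that $n_j$ increases. With $\psi_j(a)=e^{\lambda a}$, both quantities in (2.4) are at most $2/j$. By Markov's inequality, $\Theta_j$ has probability at least $1-j^{-1/2}$ under both priors. So the problem (2.5) is not solvable under $K$.

Under $N_\tau$, the statistic $\exp(\lambda Y_i-\tau^2\lambda^2/2)$ has mean $e^{\lambda\theta_i}$ and second absolute moment $\exp(\tau^2|\lambda|^2+2\alpha\theta_i)$. It yields an estimator of (2.5) with mean squared error at most $j^{-1/2}$ once $j\ge\tau^2$.

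Finally, move the $j$th problem to a sample size $n\ge n_j$ with $\Lambda_n\ge r_j$, letting $g$ vanish at the added design points. The added observations have the same distribution under both priors, so both conclusions persist. This contradicts (a) and proves (4.1).

*Exponential priors.* Argue as for (3.2), treating real and imaginary parts separately. With $B_\lambda=2Be^{B|\lambda|^2}+1$, we obtain for every compactly supported prior and every bounded complex $s$,

$$|\mathbb Ee^{\lambda X}s(X)|^2\le B_\lambda^2\;\mathbb Ee^{2\alpha X}\;\mathbb E|\mathbb E(s(X)\mid Y)|^2.$$

Give $X$ the density proportional to $e^{-2\alpha a}$ on $[0,N]$, and take $s(a)=e^{(2\alpha-\lambda)a}$ there. Write $M_y(\lambda)=\int_{[y-N,y]}e^{\lambda x}K(dx)$. The normalizing constants cancel, and the inequality becomes

$$B_\lambda^{-2}\le\frac1N\int\rho_N(y)\,dy,\qquad\rho_N(y)=\frac{|M_y(\lambda)|^2}{M_y(2\alpha)},\tag{4.2}$$

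with $0/0=0$.

By the Cauchy–Schwarz inequality, $\rho_N(y)\le K[y-N,y]$. This bound has integral $N$ over $\mathbb R$ and integral $N-o(N)$ over $[0,N]$. So, as $N\to\infty$, only the points $y=Nw$ with $0<w<1$ matter in (4.2). For these points $[y-N,y]$ increases to $\mathbb R$.

Let $M(\lambda)=\int e^{\lambda x}K(dx)$. For each $R$,

$$|M_y(\lambda)|\le e^{|\alpha|R}+\bigl(K\{|x|>R\}\,M_y(2\alpha)\bigr)^{1/2}.$$

If $M(2\alpha)=\infty$, this shows that $\rho_N(Nw)\to0$, which contradicts (4.2) by bounded convergence. Hence $M$ is entire. Passing to the limit in (4.2) and using Jensen's inequality, we find

$$|M(\lambda)|^2\ge B_\lambda^{-2}M(2\alpha)\ge B_\lambda^{-2}\exp(2\alpha\,\mathbb E\varepsilon_1).$$

Thus $M=e^{-q}$ for an entire function $q$ with $\operatorname{Re}q(\lambda)\le c(1+|\lambda|^2)$. By the Borel–Carathéodory inequality, $q$ is a polynomial of degree at most two. So $K$ is normal. □

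## REFERENCES

CAI, T. T. and LOW, M. G. (2011). Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. *Ann. Statist.* **39** 1012–1041.

FAN, K. (1953). Minimax theorems. *Proc. Nat. Acad. Sci. U.S.A.* **39** 42–47.

GEER, S. VAN DE and WEGKAMP, M. (1996). Consistency for the least squares estimator in nonparametric regression. *Ann. Statist.* **24** 2513–2523.

GRAMA, I. and NUSSBAUM, M. (2002). Asymptotic equivalence for nonparametric regression. *Math. Methods Statist.* **11** 1–36.

HAN, Q. and WELLNER, J. A. (2019). Convergence rates of least squares regression estimators with heavy-tailed errors. *Ann. Statist.* **47** 2286–2319.

KÖRNER, J. and MARTON, K. (1977). Comparison of two noisy channels. In *Topics in Information Theory* 411–423. North-Holland, Amsterdam.

KUNISKY, D. (2021). Hypothesis testing with low-degree polynomials in the Morris class of exponential families. In *Proceedings of the 34th Conference on Learning Theory*. PMLR **134**.

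LEPSKI, O., NEMIROVSKI, A. and SPOKOINY, V. (1999). On estimation of the $L_r$ norm of a regression function. *Probab. Theory Related Fields* **113** 221–253.

LEVIN, B. JA. (1964). *Distribution of Zeros of Entire Functions*. Amer. Math. Soc., Providence, RI.

LI, Y. and NEYKOV, M. (2026). Minimaxity in robust nonparametric regression: from heavy-tailed to sub-Gaussian assumptions. arXiv:2611.17744.

LOU, M., BRESLER, G. and PANANJADY, A. (2024). Computationally efficient reductions between some statistical models. arXiv:2402.07717.

MAKUR, A. and POLYANSKIY, Y. (2018). Comparison of channels: criteria for domination by a symmetric channel. *IEEE Trans. Inform. Theory* **64** 5704–5725.

MCLEISH, D. (2011). A general method for debiasing a Monte Carlo estimator. *Monte Carlo Methods Appl.* **17** 301–315.

POLYANSKIY, Y. and WU, Y. (2017). Strong data-processing inequalities for channels and Bayesian networks. In *Convexity and Concentration* 211–249. Springer, New York.

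POLYANSKIY, Y. and WU, Y. (2019). Dualizing Le Cam's method for functional estimation, with applications to estimating the unseens. arXiv:1902.05616.

SCHOENBERG, I. J. (1938). Metric spaces and positive definite functions. *Trans. Amer. Math. Soc.* **44** 522–536.

VAART, A. W. VAN DER (1991). On differentiable functionals. *Ann. Statist.* **19** 178–204.
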